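\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PL}{\mathcal{P}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\eps}{\varepsilon}

\title{Soft Preference Optimization without Bradley--Terry:\\ Which Weights Determine a Unique Policy?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft Preference Optimization (SPO) multiplies each preference sample by a weight that depends on the current policy and is not differentiated. On exact Bradley--Terry or Plackett--Luce data, all symmetric positive weights lead to the same policy. We ask which weights still determine a unique policy on arbitrary data, and we classify them in the tabular model for pairwise, best-of-$n$ and ranked preferences. A smooth weight gives a unique fixed point on every full-support dataset, under every rescaling of its arguments, if and only if the update from a single sample either has the gross substitutes property or is homogeneous and monotone. For the $\gamma$-th power of the total probability of the compared responses, at unit softness, uniqueness and global convergence hold exactly when $0\le\gamma\le2$. The batch-centered sigmoid weight proposed with SPO fails at every positive softness. At its published exponent, four responses suffice for two stable policies at total variation distance above $0.99$.
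\end{abstract}

\section{Introduction}
Direct alignment methods, such as Direct Preference Optimization (DPO) \citep{rafailov}, fit a generative model to a dataset of expert comparisons. Many of these comparisons involve responses that the model would hardly ever generate. Soft Preference Optimization (SPO) \citep{spo} discounts them through a weight $\mu$ computed from the current policy, with no gradient passed through it. The weight proposed for SPO is an increasing function of the \emph{total probability} of the compared responses.

An invariance theorem supports this design. If the labels follow the Bradley--Terry (BT) model exactly, or the Plackett--Luce (PL) model for rankings, then every symmetric positive weight gives the same unique, globally absorbing fixed point \citep[Theorems 2--4]{spo}. The reason is that every list of responses pulls the policy toward one common target. However, SPO is meant to be used without the BT assumption, and then different lists pull toward different targets. A list that gains probability also gains weight, and so can reinforce its own pull. The weighted update is in general not a gradient, so convexity does not rule this out.

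In this work, we ask: \emph{for which weights does the dataset alone determine the outcome of SPO, whatever the preferences are?}

We first consider the total probability raised to a power $\gamma$. When the softness parameter $\alpha$ equals one, uniqueness and global convergence extend to arbitrary preferences if and only if
\[
0\le\gamma\le 2 .
\]
This window is the same for all three data types and all list lengths (Section~\ref{sec:basic}). It contains maximum likelihood at $\gamma=0$ and spectral ranking at $\gamma=1$. Above it, two stable policies can coexist even when the labels are arbitrarily close to BT.

Our main result classifies all smooth weights (Section~\ref{sec:general}). Two conditions on a single sample are each sufficient for uniqueness. They are analogues of the two classical conditions for a unique competitive equilibrium. We prove that there is no third possibility: if both fail, then after rescaling the arguments of the weight, some dataset has several fixed points. Homogeneous weights need no rescaling.

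We then turn to the regime in which SPO was run. For small $\alpha$ and lists of length $n$, the upper end of the window shrinks to $(1+o(1))\,2\alpha/n$ (Section~\ref{sec:small}). Finally, the sigmoid weight of \citet{spo} admits two stable policies for every $\alpha>0$ and every $\gamma\in(0,1)$. When $\gamma\le\alpha\le1$ the cause is its centering by the batch mean, since freezing the centering term restores uniqueness (Section~\ref{sec:sigmoid}).

\section{Background}\label{sec:background}
We work in the tabular model with one query. The responses are $\Y=\{1,\dots,N\}$ with $N\ge2$, and a policy $\pi$ lies in the set $\Delta$ of strictly positive probability vectors on $\Y$. Fix a softness $\alpha>0$, a list length $n\ge2$, and a number of stages $m\in\{1,\dots,n-1\}$. A \emph{sample} is a tuple $\y=(y_1,\dots,y_n)\in\Y^n$. It records that, for each $k\le m$, the expert chose $y_k$ as the best of $y_k,\dots,y_n$. Pairwise data have $n=2$, best-of-$n$ data have $m=1$, and ranked data have $m=n-1$.

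A \emph{dataset} $\D$ is a nonnegative measure on $\Y^n$. Its total mass only affects the speed of training, so we do not normalize it. As in \citet{spo}, $\D$ has \emph{full support} if every tuple has positive mass. We assume nothing else about the preferences.

\textbf{Weighted SPO.} A \emph{weight} $\mu$ consists of symmetric $C^1$ functions $\mu_k:(0,\infty)^{n-k+1}\to(0,\infty)$ for $k\le m$. For $u\in(0,\infty)^n$, let $s^k(u)$ be the probability vector with entries $s^k_j(u)=u_j^\alpha/\sum_{l\ge k}u_l^\alpha$ for $j\ge k$, and zero for $j<k$. With $\pi_\y=(\pi_{y_1},\dots,\pi_{y_n})$, the preference loss of SPO is
\begin{equation}\label{eq:loss}
-\frac1\alpha\sum_{\y}\D(\y)\sum_{k=1}^m\mu_k(\pi_{y_k},\dots,\pi_{y_n})\,\log s^k_k(\pi_\y).
\end{equation}
Its negative gradient with respect to $\log\pi$, with the weights held fixed, is
\begin{equation}\label{eq:field}
F_\D(\pi)=\sum_{\y}\D(\y)\sum_{j=1}^nf_j(\pi_\y)\,e_{y_j},
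\qquad
f(u)=\sum_{k=1}^m\mu_k(u_k,\dots,u_n)\big(e_k-s^k(u)\big),
\end{equation}
where $e_i$ denotes a standard basis vector. We call $f$ the \emph{sample update}. The entries of $f$ sum to zero, and so do those of $F_\D$.

\textbf{Training dynamics.} We consider three flows:
\begin{align*}
\text{projected:}&\quad \dot\pi_i=\frac{F_{\D,i}(\pi)}{\pi_i}-\frac1N\sum_j\frac{F_{\D,j}(\pi)}{\pi_j},\\
\text{natural:}&\quad \dot\pi=F_\D(\pi),\\
\text{logit:}&\quad \dot\theta=F_\D(\pi),\qquad \pi=\operatorname{Softmax}(\theta).
\end{align*}
The first is the flow studied by \citet{spo}. The other two are natural gradient descent and gradient descent on logits. All three have the same \emph{fixed points}, namely the zeros of $F_\D$ in $\Delta$. A fixed point is \emph{globally absorbing} for a flow if every trajectory started in $\Delta$ stays in $\Delta$ and converges to it. We call a dataset \emph{bistable} if it has full support and has two distinct fixed points that are asymptotically stable under all three flows.

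\section{Mass Weights - Basic}\label{sec:basic}
The simplest weights that depend only on the total probability of the compared responses are the \emph{mass weights}
\begin{equation}\label{eq:mass}
\mu_k(u_k,\dots,u_n)=(u_k+\dots+u_n)^\gamma,\qquad\gamma\in\R .
\end{equation}
Larger values of $\gamma$ discount unlikely lists more heavily. The next theorem determines how far this can be taken.

\begin{theorem}\label{th:window}
Let $\alpha=1$, let $n$ and $m$ be arbitrary, and use the weight \eqref{eq:mass}.
\begin{enumerate}
\item[(a)] If $0\le\gamma\le2$, then every full-support dataset has a unique fixed point $\pi^*$, which is globally absorbing for all three flows. Along the projected flow, $\|\pi-\pi^*\|_2$ is strictly decreasing while $\pi\ne\pi^*$.
\item[(b)] If $\gamma<0$ or $\gamma>2$, then there is a bistable dataset on $2n$ responses. If $\gamma>2$ and $\eps>0$, it can be chosen so that, conditionally on any multiset of displayed responses, the law of their order is within total variation $\eps$ of one fixed PL model.
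\end{enumerate}
\end{theorem}

Appendix~\ref{app:window} contains the proof. Uniqueness is classical at two points of the window. At $\gamma=0$, the fixed point is the maximum likelihood estimate. At $\gamma=1$, stage $k$ contributes the linear term $\sum_{j>k}u_j(e_k-e_j)$ to $f$. The natural flow is then the forward equation of a Markov chain that jumps from losers to winners, so SPO computes a spectral ranking. For other exponents there is in general neither a potential nor a linear structure.

The last sentence of the theorem shows that, for $\gamma>2$, the guarantee for exact BT data does not extend to any uniform neighborhood of BT. For general $\alpha$, the substitution $\pi\mapsto\pi^\alpha/\sum_i\pi_i^\alpha$ shows that $[0,2]$ is also the exact uniqueness window for the weight $(u_k^\alpha+\dots+u_n^\alpha)^\gamma$.

\section{The General Classification}\label{sec:general}
Let $\mu$ now be any weight. Define the Jacobian of the sample update in logarithmic coordinates, and an associated quadratic form, by
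\[
J_{jl}(u)=u_l\,\frac{\partial f_j}{\partial u_l}(u),
\qquad
Q_u(x)=\frac12\sum_{j,l=1}^nJ_{jl}(u)\,(x_j-x_l)^2 .
\]
We consider two conditions, neither of which involves $N$ or the dataset.
\begin{description}
\item[(GS)] \emph{Gross substitutes:} $J_{jl}(u)\ge0$ for all $u$ and all $j\ne l$.
\item[(HM)] \emph{Homogeneous and monotone:} there is a $d\in\R$ with $f(tu)=t^df(u)$ for all $t>0$ and all $u$, and $Q_u(x)\ge0$ for all $u$ and all $x\in\R^n$.
\end{description}

A weight that is not homogeneous refers to an absolute scale of probabilities, whereas the probabilities of actual responses vary over many orders of magnitude from one task to another. We therefore also consider the rescaled weights $u\mapsto\mu(\lambda u)$, and call $\lambda>0$ the \emph{gain}. A gain replaces $f(u)$ by $f(\lambda u)$ and preserves both conditions. For homogeneous weights it only rescales time. Unless a gain is mentioned, it equals one.

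\begin{theorem}\label{th:main}
Fix any $\alpha>0$, any $n$ and $m$, and any weight $\mu$.
\begin{enumerate}
\item[(a)] If (GS) or (HM) holds, then at every gain, every full-support dataset has a unique fixed point. It is globally absorbing for the natural flow, and under (HM) also for the logit flow.
\item[(b)] If neither holds, then at every sufficiently large gain, some full-support dataset has at least two fixed points. If $f$ is homogeneous, this is so at every gain.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. One consequence is that uniqueness on all datasets and at all gains already forces global convergence of the natural flow.

For pairwise data, both conditions can be read from the function $f_1(u,v)=\mu(u,v)\,v^\alpha/(u^\alpha+v^\alpha)$. This is the push given to a winner of probability $u$ against a loser of probability $v$. Condition (GS) says that $f_1$ is nonincreasing in $u$ and nondecreasing in $v$. Condition (HM) says that $f_1$ is homogeneous and that $f_1(1/t,t)$ is nondecreasing in $t$.

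Neither condition implies the other. At $\alpha=1$, the weight $u+v+1$ satisfies only (GS), and $(u+v)^2$ satisfies only (HM). The weight $(u+v)^2+1$ satisfies neither, because $f_1=v(u+v)+v/(u+v)$ increases in $u$ when $u+v>1$. At gain $\lambda$, this weight is proportional to $(u+v)^2+\lambda^{-2}$. Hence adding \emph{any} sufficiently small positive constant to $(u+v)^2$ destroys uniqueness on some dataset, although each summand alone gives uniqueness on all full-support datasets.

\section{Mass Weights for Small Softness}\label{sec:small}
The experiments of \citet{spo} use values of $\alpha$ between $10^{-3}$ and $10^{-1}$. In this regime the admissible exponents are much smaller, and they depend on the list length.

\begin{theorem}\label{th:small}
Let $0<\alpha\le1$, let $n$ and $m$ be arbitrary, and use the weight \eqref{eq:mass}. If $0\le\gamma\le2\alpha\,n^{\alpha-1}$, then (HM) holds, so Theorem~\ref{th:main}(a) applies. There is a bistable dataset on $2n$ responses if $\gamma<0$, or if $(n-1)\alpha<1$ and
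\begin{equation}\label{eq:upper}
\gamma>\frac{2\alpha}{1+(n-1)\alpha^\alpha}\cdot\frac{1+(n-1)\alpha}{1-(n-1)\alpha}.
\end{equation}
For fixed $n$, both positive bounds equal $(1+o(1))\,2\alpha/n$ as $\alpha\to0$.
\end{theorem}

See Appendix~\ref{app:small} for the proof. For example, at $\alpha=10^{-3}$ and $n=4$, uniqueness holds for $0\le\gamma\le5.00\times10^{-4}$ and fails for $\gamma\ge5.06\times10^{-4}$.

\section{Comparative Analysis: Centered Versus Frozen Sigmoid Weights}\label{sec:sigmoid}
For pairwise data, \citet[Section 4]{spo} center the mass weight by its batch mean and pass the result through the sigmoid $\sigma$. In the large-batch limit, their weight is
\begin{equation}\label{eq:sigmoid}
\mu(u,v)=2\,\sigma\big((u+v)^\gamma-c\big),
\qquad
c=c_\D(\pi)=\frac{\sum_{i,j}\D(i,j)\,(\pi_i+\pi_j)^\gamma}{\sum_{i,j}\D(i,j)} .
\end{equation}
We call this the \emph{centered} weight. It depends on the whole policy through $c_\D$, so it lies outside Theorem~\ref{th:main}. We compare it with the \emph{frozen} weight, in which $c$ is a constant.

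\begin{theorem}\label{th:sigmoid}
Let $n=2$.
\begin{enumerate}
\item[(a)] For every $\alpha>0$ and every $\gamma\in(0,1)$, the centered weight has a bistable dataset on four responses. For $\gamma=0.01$, the two stable policies can be at total variation distance greater than $0.99$.
\item[(b)] For the frozen weight with $c\le1$ and $0\le\gamma\le\alpha\le1$, every full-support dataset has a unique fixed point, which is globally absorbing for the natural flow.
\item[(c)] For the frozen weight with $c\ge0$, $\gamma=0.01$ and $\alpha=0.001$, there is a bistable dataset on four responses.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:sigmoid}. The published pairwise experiments use $\gamma=0.01$ and $\alpha\in\{0.001,0.01,0.1\}$. With the centered weight, none of these three settings guarantees a unique outcome. Freezing $c$ at any value in $[0,1]$ restores the guarantee for the two larger values of $\alpha$, and does not restore it for the smallest.

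\section{Related Works}
The closest work is \citet{spo}, which proves uniqueness and convergence for all symmetric positive weights on BT and PL data. The idea of using Euclidean distance as a Lyapunov function for the projected flow is theirs, and our Lemma~\ref{lem:pl} is a form of their computation. Policy-dependent weights with stopped gradients also appear in WPO \citep{wpo}, which uses products of response probabilities.

When the weights do not depend on the policy, uniqueness on arbitrary data is a classical property of maximum likelihood \citep{ford,hunter}. \citet{hamilton} prove it for Elo ratings with a fixed match schedule, and show that under intransitive preferences the fixed point depends on that schedule. Markov chain scores go back at least to \citet{daniels} and include Rank Centrality \citep{negahban}. \citet{maystre} observed that reweighting each list by its total strength links spectral ranking to maximum likelihood, and \citet{fan} study the statistical efficiency of such weights. These works account for uniqueness at $\gamma=0$ and $\gamma=1$ in Theorem~\ref{th:window}.

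Policy-dependent sampling under general preferences has been studied for other losses. \citet{calandriello} identify the fixed point of online Identity Preference Optimization (IPO) with a regularized Nash equilibrium. \citet{chen} give contraction conditions for iterative IPO and DPO, together with examples of oscillation. Both works treat particular samplers that draw the two responses of a pair independently, and both use a reference policy, so their results are not special cases of ours. Theorem~\ref{th:main} needs no product structure and no smallness condition, and it covers lists of any length. We know of no earlier necessary and sufficient condition on the weights.

Gross substitutability and the weak axiom, of which monotonicity is a strong form, are the classical routes to a unique and stable competitive equilibrium \citep{wald,abh}. Our proof of Theorem~\ref{th:main}(a) adapts these ideas. For production economies, the weak axiom is also necessary if uniqueness is required for all constant-returns technologies \citep[Section 17.F]{mwg}. Counting equilibria by their indices is due to \citet{dierker}, and principal minors play a related role for nonlinear circuits \citep{sandberg}. The new step in Theorem~\ref{th:main}(b) is to turn a violation at one sample into a fixed point of negative index, using only samples of the given loss.

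\section{Limitations}
This paper determined which weights make the fixed point of the SPO preference loss unique without a preference model.

\textbf{Limitations of the Setting:} Like the theorems of \citet{spo}, ours concern continuous-time training of a tabular model without the KL regularizer. The unique fixed point generally depends on the weight, and we do not compare the quality of the resulting policies.

\textbf{Limitations of the Results:} For weights that are not homogeneous, the necessity statement needs a large gain, and we do not classify them at one fixed gain. Convergence of the projected flow is proved only in Theorem~\ref{th:window}. Our counterexamples are worst-case constructions with very uneven sample frequencies, and sometimes very small probabilities. We ran no experiments and make no claim about how often bistability occurs in practice.

\begin{thebibliography}{99}\small
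\bibitem[Arrow et al.(1959)]{abh} K.~J. Arrow, H.~D. Block, and L.~Hurwicz. On the stability of the competitive equilibrium, II. \emph{Econometrica}, 27, 1959.
\bibitem[Calandriello et al.(2024)]{calandriello} D.~Calandriello, D.~Guo, R.~Munos, et al. Human alignment of large language models through online preference optimisation. \emph{ICML}, 2024. arXiv:2403.08635.
\bibitem[Chen et al.(2026)]{chen} Y.~Chen, Y.~He, M.~I. Jordan, and F.~Yao. How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180, 2026.
\bibitem[Daniels(1969)]{daniels} H.~E. Daniels. Round-robin tournament scores. \emph{Biometrika}, 56, 1969.
\bibitem[Dierker(1972)]{dierker} E.~Dierker. Two remarks on the number of equilibria of an economy. \emph{Econometrica}, 40, 1972.
\bibitem[Fan et al.(2023)]{fan} J.~Fan, Z.~Lou, W.~Wang, and M.~Yu. Spectral ranking inferences based on general multiway comparisons. arXiv:2308.02918, 2023.
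\bibitem[Ford(1957)]{ford} L.~R. Ford, Jr. Solution of a ranking problem from binary comparisons. \emph{American Mathematical Monthly}, 64, 1957.
\bibitem[Hamilton et al.(2024)]{hamilton} A.~H. Hamilton, A.~Kalenkova, and M.~Roughan. Elo ratings in the presence of intransitivity. arXiv:2412.14427, 2024.
\bibitem[Hunter(2004)]{hunter} D.~R. Hunter. MM algorithms for generalized Bradley--Terry models. \emph{Annals of Statistics}, 32, 2004.
\bibitem[Mas-Colell et al.(1995)]{mwg} A.~Mas-Colell, M.~D. Whinston, and J.~R. Green. \emph{Microeconomic Theory}. Oxford University Press, 1995.
\bibitem[Maystre and Grossglauser(2015)]{maystre} L.~Maystre and M.~Grossglauser. Fast and accurate inference of Plackett--Luce models. \emph{NeurIPS}, 2015.
\bibitem[Negahban et al.(2017)]{negahban} S.~Negahban, S.~Oh, and D.~Shah. Rank Centrality: Ranking from pairwise comparisons. \emph{Operations Research}, 65, 2017.
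\bibitem[Rafailov et al.(2023)]{rafailov} R.~Rafailov, A.~Sharma, E.~Mitchell, et al. Direct preference optimization: Your language model is secretly a reward model. \emph{NeurIPS}, 2023.
\bibitem[Sandberg and Willson(1969)]{sandberg} I.~W. Sandberg and A.~N. Willson, Jr. Some theorems on properties of DC equations of nonlinear networks. \emph{Bell System Technical Journal}, 48, 1969.
\bibitem[Sharifnassab et al.(2024)]{spo} A.~Sharifnassab, S.~Salehkaleybar, S.~Ghiassian, S.~Kanoria, and D.~Schuurmans. Soft Preference Optimization: Aligning language models to expert distributions. arXiv:2405.00747, 2024.
\bibitem[Wald(1951)]{wald} A.~Wald. On some systems of equations of mathematical economics. \emph{Econometrica}, 19, 1951. German original, 1936.
\bibitem[Zhou et al.(2024)]{wpo} W.~Zhou, R.~Agrawal, S.~Zhang, et al. WPO: Enhancing RLHF with weighted preference optimization. arXiv:2406.11827, 2024.
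\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\bf Appendices\end{center}

\section{Lemmas Used in All Proofs}\label{app:tools}
This appendix develops two uses of PL data. Subtracting a little of it from a dataset makes weak Lyapunov inequalities strict. Adding a lot of it inside a group of responses locks their ratios, so that the group moves as one unit.

Scalar functions and quotients act on vectors entrywise. We write $\pi(Y)=\sum_{i\in Y}\pi_i$, and $[\y]$ for the unit mass at a sample $\y$. Let $T=\{v\in\R^N:\one^\top v=0\}$. Formula \eqref{eq:field} defines $F_\D$ on the whole positive orthant. It takes values in $T$ and is linear in $\D$, and we denote its Jacobian by $\partial F_\D$. The \emph{index} of a fixed point $\pi$ is the sign of $\det(-\partial F_\D(\pi)|_T)$.

\subsection{Existence and convergence}
For $p\in\Delta$ and nonempty $C\subseteq\Y$, let $\PL_{p,C}$ be the dataset with mass $\prod_{k=1}^{n-1}s^k_k(p_\y)$ at each $\y\in C^n$, and no mass elsewhere. It depends only on the ratios of $p$ within $C$.

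\begin{lemma}\label{lem:pl}
Let $\rho=\pi/p$. The field $F_{\PL_{p,C}}$ vanishes in the coordinates outside $C$. For $i\in C$,
\[
F_{\PL_{p,C},\,i}(\pi)=\sum_{j\in C\setminus\{i\}}\kappa_{ij}(\pi)\,(\rho_j^\alpha-\rho_i^\alpha),
\]
where the $\kappa_{ij}=\kappa_{ji}$ are positive $C^1$ functions.
\end{lemma}
\begin{proof}
Up to a constant factor, $\PL_{p,C}$ is the law obtained by drawing $n$ independent uniform responses from $C$ and ordering them by the PL model with strengths $p^\alpha$. Condition on the draws and on the first $k-1$ choices, and let $z_k,\dots,z_n$ be the remaining responses. By symmetry, the weight at stage $k$ does not depend on their order. The conditional mean of the stage-$k$ term is therefore this weight times
\[
\sum_j\left(\frac{p_{z_j}^\alpha}{\sum_lp_{z_l}^\alpha}-\frac{\pi_{z_j}^\alpha}{\sum_l\pi_{z_l}^\alpha}\right)e_{z_j}
=\frac{\sum_{j,l}p_{z_j}^\alpha p_{z_l}^\alpha\,(\rho_{z_l}^\alpha-\rho_{z_j}^\alpha)\,e_{z_j}}{\big(\sum_lp_{z_l}^\alpha\big)\big(\sum_l\pi_{z_l}^\alpha\big)} .
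\]
The coefficients are symmetric in $j$ and $l$, and every pair from $C$ occurs at stage one with positive probability.
\end{proof}

\begin{lemma}\label{lem:degree}
Let $\D$ have full support.
\begin{enumerate}
\item[(i)] There is a $\delta_0>0$ such that $\sum_{i\in Y}F_{\D,i}(\pi)>0$ whenever $\emptyset\ne Y\subsetneq\Y$ and $\max_{i\in Y}\pi_i\le\delta_0\min_{j\notin Y}\pi_j$.
\item[(ii)] Every trajectory of the natural flow stays in a compact subset of $\Delta$.
\item[(iii)] A fixed point exists. If some fixed point has negative index, then there is another one.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a stage $k$ and group the samples by the multiset $\{y_k,\dots,y_n\}$. The weight is constant on each group. A group thus contributes to $\sum_{i\in Y}F_{\D,i}$ a positive multiple of
\[
\D(y_k\in Y\mid\text{group})-\sum_{j\ge k:\ y_j\in Y}s^k_j(\pi_\y).
\]
This is zero unless the multiset meets both $Y$ and its complement. If it meets both, the first term is at least $\min_\y\D(\y)/\sum_\y\D(\y)$, and the second is at most $n\delta_0^\alpha$. Such groups exist, which proves (i) for small $\delta_0$.

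Consider the polytopes
\[
\Omega_\delta=\big\{\pi\in\Delta:\ \pi(Y)\ge\delta^{N-|Y|}\ \text{ for all }\emptyset\ne Y\subsetneq\Y\big\}.
\]
They are compact, and their relative interiors exhaust $\Delta$ as $\delta\to0$. Suppose that the constraint for $Y$ is tight at $\pi\in\Omega_\delta$. For $j\notin Y$ we have $\pi(Y\cup\{j\})\ge\delta^{N-|Y|-1}$, including when $Y\cup\{j\}=\Y$. Hence
\begin{equation}\label{eq:gap}
\pi_i\le\pi(Y)\le\delta\quad(i\in Y),
\qquad
\pi_j\ge(\delta^{-1}-1)\,\pi(Y)\quad(j\notin Y).
\end{equation}
By (i), for all small $\delta$ the field $F_\D$ points strictly inward at every tight constraint. This gives (ii).

Let $\bar\pi$ be interior to $\Omega_\delta$. For $t\in[0,1]$, the map $t(\pi-\bar\pi)-(1-t)F_\D(\pi)$ has no zero on the boundary, because its sum over a tight set is negative. So $-F_\D$ has Brouwer degree one on $\Omega_\delta$ for all small $\delta$. It therefore has a zero, and a zero of negative index cannot be the only one.
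\end{proof}

For $a\in\R$, define $\phi_a(t)=\int_1^tz^{-a-1}\,dz$.

\begin{lemma}\label{lem:conv}
Let $\pi^*$ be a fixed point of a full-support dataset $\D$, and write $\rho=\pi/\pi^*$. Let $\phi$ be either some $\phi_a$ or the indicator function of $(1,\infty)$. Suppose that
\begin{equation}\label{eq:weak}
\langle F_{\D'}(\pi),\phi(\rho)\rangle\le0
\quad\text{for all $\pi\in\Delta$ and all datasets $\D'$ with $F_{\D'}(\pi^*)=0$.}
\end{equation}
Then $\langle F_\D(\pi),\phi(\rho)\rangle$ is bounded above by a negative constant on each compact subset of $\Delta\setminus\{\pi^*\}$. The fixed point is unique and is globally absorbing for the natural flow. If $\phi=\phi_a$, it is also globally absorbing for the logit flow.
\end{lemma}
\begin{proof}
By full support, $\D'=\D-\eps\PL_{\pi^*,\Y}$ is a dataset for small $\eps>0$. By Lemma~\ref{lem:pl}, it has $\pi^*$ as a fixed point. Combining \eqref{eq:weak} with that lemma gives
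\[
\langle F_\D(\pi),\phi(\rho)\rangle\le-\eps\sum_{i<j}\kappa_{ij}(\pi)\,(\rho_i^\alpha-\rho_j^\alpha)\big(\phi(\rho_i)-\phi(\rho_j)\big).
\]
Each summand is nonnegative. On a compact subset of $\Delta\setminus\{\pi^*\}$, we have $\min_i\rho_i<1<\max_i\rho_i$ with uniform margins. The summand for the two extreme indices then gives the first claim, and uniqueness follows.

For the natural flow, let $V(\pi)=\sum_i\pi_i^*\int_1^{\rho_i}\phi(z)\,dz$. This function is locally Lipschitz and nonnegative on $\Delta$, and it vanishes only at $\pi^*$. Along a trajectory, $\dot V=\langle F_\D(\pi),\phi(\rho)\rangle$ at almost every time. The trajectory stays in a compact set by Lemma~\ref{lem:degree}. The first claim therefore forces $V\to0$, and so $\pi\to\pi^*$.

The logit flow conserves $\sum_i\theta_i$. Let $\theta^*$ be the logits of $\pi^*$ with the same sum, and let $V(\theta)=\sum_i\int_0^{\theta_i-\theta_i^*}\phi_a(e^z)\,dz$. This function is nonnegative, has compact sublevel sets, and vanishes only at $\theta^*$. We have $e^{\theta-\theta^*}=c\rho$ for a continuous $c=c(\theta)>0$, and $\phi_a(ct)=\phi_a(c)+c^{-a}\phi_a(t)$. Since $F_\D\in T$, it follows that $\dot V=c^{-a}\langle F_\D(\pi),\phi_a(\rho)\rangle$. The same argument gives $\theta\to\theta^*$.
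\end{proof}

\subsection{Locking clusters of responses}
Partition $\Y$ into nonempty \emph{clusters} $C_0,\dots,C_{K-1}$. Let $E$ be the $N\times K$ matrix whose columns are their indicator vectors.

\begin{lemma}\label{lem:lock}
Let $p\in\Delta$, and let $\D_0$ be a full-support dataset with $E^\top F_{\D_0}(p)=0$. Put
\[
B=-E^\top\,\partial F_{\D_0}(p)\,\diag(p)\,E,
\qquad \nu=E^\top p,
\qquad \D_1=\sum_k\PL_{p,C_k}.
\]
Suppose that $\det(B+\nu\nu^\top)\ne0$. Then for all small $\eta>0$, the full-support dataset $\D^\eta=\D_1+\eta\D_0$ has a fixed point $\pi^\eta$ whose index is the sign of $\det(B+\nu\nu^\top)$, and $\pi^\eta\to p$ as $\eta\to0$. If $K=2$ and this sign is positive, then $\pi^\eta$ is asymptotically stable under all three flows.
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\ran E$. It preserves $T$, because $\Pi\one=\one$. Every sample of $\D_1$ lies inside one cluster, so $\Pi F_{\D_1}=0$ identically. Thus
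\begin{equation}\label{eq:G}
G_\eta:=(\eta^{-1}\Pi+I-\Pi)F_{\D^\eta}=F_{\D_1}+\Pi F_{\D_0}+\eta(I-\Pi)F_{\D_0}.
\end{equation}
The matrix multiplying $F_{\D^\eta}$ is positive definite on $T$, so $G_\eta$ has the same zeros and indices as $F_{\D^\eta}$. The right side is $C^1$ in $(\eta,\pi)$ through $\eta=0$, and $G_0(p)=0$.

Write $U=\diag(p)$ and $A_i=-\partial F_{\D_i}(p)U$ for $i=0,1$. By Lemma~\ref{lem:pl}, $A_1$ is the Laplacian of a weighted graph that is complete on each cluster and has no other edges. It is symmetric and positive semidefinite, with kernel $\ran E$.

The matrix $W=-\partial G_0(p)+\Pi p\one^\top$ agrees with $-\partial G_0(p)$ on $T$ and satisfies $\one^\top W=\one^\top$. Hence $\det W=\det(-\partial G_0(p)|_T)$. Moreover,
\[
WU=A_1+\Pi(A_0+pp^\top)
\]
is block triangular for the splitting $\ker\Pi\oplus\ran\Pi$. Its first diagonal block is the positive definite restriction of $A_1$. In the basis given by $E$, its second diagonal block is $(E^\top E)^{-1}(B+\nu\nu^\top)$. So $\det W$ has the sign of $\det(B+\nu\nu^\top)$. The implicit function theorem now gives $\pi^\eta$, with the stated index.

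For stability, note that each flow has the form $\dot\pi=M(\pi)\diag(\pi)^{-1}F(\pi)$, where $M$ is symmetric and positive semidefinite with kernel $\R\one$. For the projected, natural and logit flows respectively,
\[
M=I-\one\one^\top/N,\qquad M=\diag(\pi)-\pi\pi^\top,\qquad M=\big(\diag(\pi)-\pi\pi^\top\big)^2 .
\]
Let $-X_\eta$ be the linearization of the flow at $\pi^\eta$, acting on $T$. The restriction of $M\diag(\pi)^{-1}$ to $T$ is a product of two positive definite operators on $T$. A positive index therefore gives $\det X_\eta>0$.

As $\eta\to0$, we have $X_\eta\to M(p)U^{-1}A_1U^{-1}|_T$. This is a positive definite operator on $T$ times a positive semidefinite one with kernel $T\cap U\ran E$. For $K=2$ this kernel is a line, so the limit has $N-2$ positive eigenvalues and one simple zero eigenvalue. For small $\eta$, then, $N-2$ eigenvalues of $X_\eta$ have positive real part, and the remaining one is real. It is positive because $\det X_\eta>0$.
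\end{proof}

Now let $K=2$, and fix a strictly positive distribution within each cluster. For $b\in(0,1)$, let $p(b)$ be the policy with these conditional distributions that gives mass $b$ to $C_1$. The \emph{push} of a dataset $\D$ is the function $b\mapsto\sum_{i\in C_1}F_{\D,i}(p(b))$.

\begin{lemma}\label{lem:bistable}
Suppose that two samples $\y^+$ and $\y^-$ have pushes $h_+>0$ and $-h_-<0$. Suppose also that $h_+(b_1)/h_-(b_1)<h_+(b_2)/h_-(b_2)$ for some $0<b_1<b_2<1$. Then, with $p=p(1/2)$, there are $\eta,\tau,w>0$ such that
\begin{equation}\label{eq:bistable}
\PL_{p,C_0}+\PL_{p,C_1}+\eta\big(\tau\PL_{p,\Y}+[\y^+]+w[\y^-]\big)
\end{equation}
is bistable. One stable fixed point has $\pi(C_1)<b_1$, and another has $\pi(C_1)>b_2$.
\end{lemma}
\begin{proof}
Let $h_0$ be the push of $\PL_{p,\Y}$, and put $H=(h_++\tau h_0)/h_-$. Choose $\tau>0$ so small that $0<H(b_1)<H(b_2)$. By Sard's theorem, $H$ has a regular value $w$ strictly between these two numbers.

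The full-support dataset $\D_0=\tau\PL_{p,\Y}+[\y^+]+w[\y^-]$ has push $h=h_-\cdot(H-w)$. All zeros of $h$ are simple, and $h(b_1)<0<h(b_2)$. By Lemma~\ref{lem:degree}(i), $h$ is positive near $0$ and negative near $1$. Hence each of $(0,b_1)$ and $(b_2,1)$ contains a zero $b$ with $h'(b)<0$.

Apply Lemma~\ref{lem:lock} at such a point $p(b)$. Here $\nu=(1-b,b)^\top$ and $\frac{d}{db}\log p(b)=E\diag(\nu)^{-1}(-1,1)^\top$. So the matrix $(B+\nu\nu^\top)\diag(\nu)^{-1}$ has the eigenvector $(-1,1)^\top$ with eigenvalue $-h'(b)$. Its columns sum to one, so its determinant is $-h'(b)>0$. The dataset $\D_1$ is the same at both zeros, and any small enough $\eta$ serves for both.
\end{proof}

\begin{lemma}\label{lem:winner}
Suppose that $\mu_1(u)=\omega(u_1+\dots+u_n)$, and let $\gamma_0=\omega'(1/2)/(2\,\omega(1/2))$. If a strictly positive probability vector $u\in\R^n$ satisfies
\begin{equation}\label{eq:winner}
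\gamma_0\,(2u_1-1)>2\alpha\,s^1_1(u),
\end{equation}
then there is a bistable dataset of the form \eqref{eq:bistable} on $2n$ responses. In it, $\y^+$ and $\y^-$ are disjoint lists of distinct responses, and $p_{\y^+}=p_{\y^-}=u/2$.
\end{lemma}
\begin{proof}
Take $C_1=\{y_1^+,y_2^-,\dots,y_n^-\}$ and $C_0=\{y_1^-,y_2^+,\dots,y_n^+\}$, each with conditional distribution $u$. Then
\[
h_+(b)=f_1\big(bu_1,(1-b)u_2,\dots,(1-b)u_n\big),\qquad h_-(b)=h_+(1-b).
\]
Only stage one contributes to $f_1$, so $f_1=\mu_1\cdot(1-s^1_1)>0$. Differentiation gives
\[
(\log h_+)'(1/2)=2\gamma_0(2u_1-1)-4\alpha\,s^1_1(u)>0 .
\]
Thus $h_+/h_-$ has positive derivative at $1/2$, and Lemma~\ref{lem:bistable} applies.
\end{proof}

\section{Proof of Theorem~\ref{th:window}}\label{app:window}
For arbitrary data, a single list may push the policy away from the fixed point. The idea is to bound that push by a term evaluated \emph{at} the fixed point, chosen so that these terms sum to zero over the dataset.

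\textbf{Part (a).} Let $\pi^*$ be a fixed point, which exists by Lemma~\ref{lem:degree}. Set
\[
\phi(t)=\phi_1(t)=1-1/t,\qquad \psi(t)=\int_1^tz^{\gamma-2}\,dz .
\]
Fix a sample $\y$ and a stage $k$. Write $u=\pi_\y$, $u^*=\pi^*_\y$ and $r=u/u^*$, and let $\mu_k$ and $\mu_k^*$ be the weights at $u$ and $u^*$. Put $\bar r=\sum_{j\ge k}u_j/\sum_{j\ge k}u_j^*$. Since $\alpha=1$,
\[
\mu_k=\mu_k^*\,\bar r^{\,\gamma},\qquad
\sum_js^k_j(u^*)\,r_j=\bar r,\qquad
\sum_js^k_j(u)/r_j=1/\bar r .
\]
It follows that
\[
\mu_k\,\big\langle e_k-s^k(u),\phi(r)\big\rangle
=\mu_k^*\int_{\bar r}^{r_k}\frac{\bar r^{\,\gamma}}{z^2}\,dz
\le\mu_k^*\big(\psi(r_k)-\psi(\bar r)\big)
\le\mu_k^*\,\big\langle e_k-s^k(u^*),\psi(r)\big\rangle .
\]
The first inequality uses $\gamma\ge0$, and holds for either order of $\bar r$ and $r_k$. The second is Jensen's inequality, as $\psi$ is concave for $\gamma\le2$. Summing over the stages and samples of any dataset $\D'$ gives
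\[
\langle F_{\D'}(\pi),\phi(\rho)\rangle\le\langle F_{\D'}(\pi^*),\psi(\rho)\rangle .
\]
So \eqref{eq:weak} holds. Lemma~\ref{lem:conv} gives uniqueness, and convergence of the natural and logit flows.

Along the projected flow,
\[
\frac{d}{dt}\,\frac12\|\pi-\pi^*\|_2^2=\sum_i(\pi_i-\pi_i^*)\frac{F_{\D,i}(\pi)}{\pi_i}=\langle F_\D(\pi),\phi(\rho)\rangle .
\]
By Lemma~\ref{lem:conv}, it remains to show that each trajectory stays in a compact subset of $\Delta$. For $\gamma=0$, the flow decreases the loss \eqref{eq:loss}, which tends to infinity at the boundary by full support.

Let $\gamma>0$. The weights are at most $n^\gamma$, so $|F_{\D,i}|\le C$ on $\Delta$ for a constant $C$. The terms $\mu_ke_k$ in \eqref{eq:field} contribute at least $N^{-\gamma}\min_\y\D(\y)$ to $F_{\D,i}$, through a sample in which $i$ beats a most probable response. Each negative term of $F_{\D,i}$ has the form $-\D(\y)\pi_iZ^{\gamma-1}$ with $\pi_i\le Z\le n$, and tends to zero uniformly as $\pi_i\to0$. Hence there is a $c>0$ such that $F_{\D,i}(\pi)\ge c$ whenever $\pi_i$ is small enough. At a tight constraint $Y$ of $\Omega_\delta$, \eqref{eq:gap} now gives, for all small $\delta$,
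\[
\frac{d}{dt}\pi(Y)=\Big(1-\frac{|Y|}N\Big)\sum_{i\in Y}\frac{F_{\D,i}}{\pi_i}-\frac{|Y|}N\sum_{j\notin Y}\frac{F_{\D,j}}{\pi_j}
\ge\frac1{\pi(Y)}\Big(\frac cN-\frac{NC\delta}{1-\delta}\Big)>0 .
\]
So $\Omega_\delta$ is forward invariant for all small $\delta$, as required.

\textbf{Part (b).} For mass weights, $\gamma_0=\gamma$ in Lemma~\ref{lem:winner}. With $\alpha=1$, condition \eqref{eq:winner} reads $\gamma(2u_1-1)>2u_1$. It holds for $u_1$ near $0$ if $\gamma<0$, and for $u_1$ near $1$ if $\gamma>2$.

In the second case, take $u\propto(1,\zeta,\dots,\zeta^{n-1})$ with $\zeta$ small. The orders $\y^+$ and $\y^-$ then have probability at least $1-\eps$ under the PL model with strengths $p$. In \eqref{eq:bistable}, every multiset except those of $\y^+$ and $\y^-$ is ordered exactly by this model. On each of those two, the law of the order is a mixture of the PL law and a point mass on an order of PL probability at least $1-\eps$. This proves the total variation bound. \qed

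\section{Proof of Theorem~\ref{th:main}}\label{app:main}
For sufficiency, we verify \eqref{eq:weak} by integrating along a suitable path from $\pi^*$ to $\pi$. For necessity, we connect copies of an offending sample through locked clusters until a principal minor becomes negative. We use throughout that the columns of $J$ sum to zero, which follows from $\sum_jf_j=0$.

\subsection{Sufficiency}
Both conditions are preserved by gains, so we take the gain to be one. Let $\pi^*$ be a fixed point, let $\pi\in\Delta$ and $\rho=\pi/\pi^*$, and let $\D'$ be a dataset with $F_{\D'}(\pi^*)=0$.

\textbf{Under (GS).} Move along the straight segment from $\pi^*$ to $\pi$. Fix a sample $\y$, let $u(t)$ be its vector of probabilities along the segment, and put $x=\frac d{dt}\log u$. Let $S$ be the set of positions $j$ with $\rho_{y_j}>1$. Then $x_l>0$ for $l\in S$, and $x_l\le0$ otherwise. Since the columns of $J$ sum to zero,
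\[
\frac d{dt}\sum_{j\in S}f_j(u(t))=\sum_{l\notin S}x_l\sum_{j\in S}J_{jl}-\sum_{l\in S}x_l\sum_{j\notin S}J_{jl}\le0 .
\]
Integrating and summing against $\D'$ proves \eqref{eq:weak} for the indicator function of $(1,\infty)$.

\textbf{Under (HM).} Euler's identity gives $J\one=d\cdot f$. Expanding the squares in $Q_u$ then yields
\[
Q_u(x)=\frac d2\sum_jf_j(u)\,x_j^2-x^\top J(u)\,x .
\]
Join $\pi^*$ to $\pi$ in the positive orthant by the path
\[
\pi_i(t)=\pi_i^*\big(1+t(\rho_i^{d/2}-1)\big)^{2/d},\qquad 0\le t\le1,
\]
read as $\pi_i^*\rho_i^{\,t}$ if $d=0$. Its logarithmic velocity $\xi=\dot\pi/\pi$ satisfies $\dot\xi=-\frac d2\xi^2$ and $\xi(1)=\phi_{d/2}(\rho)$. The derivative of $\langle F_{\D'}(\pi(t)),\xi(t)\rangle$ in $t$ is therefore
\[
-\sum_\y\D'(\y)\,Q_{\pi(t)_\y}\big(\xi(t)_\y\big)\le0 .
\]
The inner product is zero at $t=0$. Its sign at $t=1$ gives \eqref{eq:weak} for $\phi_{d/2}$.

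In both cases, Lemma~\ref{lem:conv} completes the proof of part (a).

\subsection{Necessity}
A \emph{network} on a finite set of labels is a finite list of triples $(w,u,g)$. Here $w>0$, $u\in(0,\infty)^n$, and $g$ assigns a label to each position $1,\dots,n$. Let $P_g$ be the matrix whose $j$-th row is $e_{g(j)}^\top$. The \emph{force} and the \emph{stiffness} of the network are, respectively,
\[
\sum_{(w,u,g)}w\,P_g^\top f(u)
\qquad\text{and}\qquad
B=-\sum_{(w,u,g)}w\,P_g^\top J(u)P_g .
\]
The entries of the force sum to zero, and so do the columns of $B$. A network is \emph{balanced} if its force is zero. Concatenating networks adds their forces and their stiffnesses.

\begin{lemma}\label{lem:network}
Suppose that the stiffness of some balanced network has a negative principal minor. Then at every sufficiently large gain, some full-support dataset has at least two fixed points.
\end{lemma}
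\begin{proof}
Since $\det B=0$, the minor omits at least one label. Merge all omitted labels into one, and call it $0$. This preserves both the balance and the minor.

For each triple, create $n$ new responses. Give the $j$-th one the \emph{size} $u_j$, and place it in the cluster $g(j)$. Let $\D_0$ put mass $w$ on the sample formed by these $n$ responses. Add to cluster $0$ one more response, whose size is chosen so that the total size equals $\lambda$. This is possible for all large $\lambda$. No cluster is empty, since otherwise the minor would have a zero row. Let $p$ be the vector of sizes divided by $\lambda$.

At gain $\lambda$, we have $E^\top F_{\D_0}(p)=0$, and the matrix $B$ in Lemma~\ref{lem:lock} is exactly the stiffness. As $\lambda\to\infty$, we have $\nu\to e_0$, so
\[
\det(B+\nu\nu^\top)\to\det(B+e_0e_0^\top).
\]
Since $\det B=0$, this limit equals the negative minor. Fix any $\lambda$ for which the left side is negative, and add a small positive multiple of $\PL_{p,\Y}$ to $\D_0$. This gives full support, leaves $F_{\D_0}(p)$ unchanged, and preserves the sign of the determinant. Lemma~\ref{lem:lock} yields a fixed point of negative index, and Lemma~\ref{lem:degree}(iii) yields a second fixed point.
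\end{proof}

Suppose now that (GS) and (HM) both fail. We construct the required network in two cases.

\textbf{Case 1} ($f$ is homogeneous)\textbf{.} Then $Q_u(x)<0$ for some $u$ and $x$. By continuity and scaling, we may take $x\in\mathbb Z^n$. Use the labels $\mathbb Z/K\mathbb Z$. For each label $v$ and each sign, include the triple $(1,u,g)$ with $g(j)=v\pm x_j$.

The force at every label is $2\sum_jf_j(u)=0$. The stiffness is
\[
B_{ab}=-\sum_{\pm}\ \sum_{j,l\,:\ a-b\,\equiv\,\pm(x_j-x_l)}J_{jl}(u),
\]
which is a symmetric circulant matrix. Let $\vartheta$ be one $K$-th of a full turn, in radians. Since $\sum_{j,l}J_{jl}=0$, the eigenvalue of $B$ for the vector $(e^{\mathrm i\vartheta a})_a$ is
\[
-2\sum_{j,l}J_{jl}(u)\cos\big(\vartheta(x_j-x_l)\big)=2\vartheta^2Q_u(x)+O(\vartheta^4).
\]
This is negative for large $K$. A symmetric matrix that is not positive semidefinite has a negative principal minor, so Lemma~\ref{lem:network} applies. By homogeneity, the fixed points of the resulting dataset are the same at every gain.

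\textbf{Case 2} ($f$ is not homogeneous)\textbf{.} Here we build a chain that attenuates displacements geometrically, and use it to isolate one negative entry of $J$.

\emph{Step 1: one link.} Consider the vectors $\pm\big(f_j(u),(J(u)\one)_j\big)\in\R^2$, over all $j$ and $u$. Suppose that they lay on one line through the origin. Since $f_1>0$, we would have $J\one=d\cdot f$ everywhere for some constant $d$, and $f$ would be homogeneous. So these vectors span $\R^2$. As they come in opposite pairs, their nonnegative combinations fill $\R^2$.

Use the labels $\{1,2\}$. A triple $(1,u,g)$ that sends position $j$ to label $1$, and all other positions to label $2$, has force $f_j(u)$ at label $1$. The first row of its stiffness sums to $-(J(u)\one)_j$. Exchanging the two labels negates both numbers. Hence some balanced network on two labels has first row sum equal to one. Its stiffness has the form
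\[
\begin{pmatrix}a&-b\\-a&b\end{pmatrix},\qquad a=b+1 .
\]
If $b<0$, we already have a negative principal minor. So assume that $0\le b<a$.

\emph{Step 2: the chain.} Let $L\ge2$, and place a copy of this link on the labels $(k,k+1)$ for each $k=1,\dots,L-1$. The result is a balanced network on $\{1,\dots,L\}$ with stiffness
\[
\Gamma=\sum_{k=1}^{L-1}(e_k-e_{k+1})(ae_k-be_{k+1})^\top .
\]
We have $\one^\top\Gamma=0$ and $\Gamma z=0$, where $z_k=(b/a)^{L-k}$ for $k<L$ and $z_L=1$. Deleting the last row and column of $\Gamma$ leaves a product of two triangular matrices, with determinant $a^{L-1}$. Thus $\Gamma$ has rank $L-1$, and
\[
\adj\Gamma=a^{L-1}z\one^\top .
\]

\emph{Step 3: the offending sample.} As (GS) fails, $J_{jl}(u)<0$ for some $u$ and some $j\ne l$. Take the triple $(1,u,g)$ that sends $j$ to a new label $0$, sends $l$ to $L$, and sends all other positions to $1$.

A triple that sends position $1$ to a label $v$, and the other positions to a label $v'$, has as its force a positive multiple of $e_v-e_{v'}$. We can therefore balance the offending triple by adding at most one such triple on the labels $\{0,1\}$ and at most one on $\{1,L\}$. Let $H$ be the stiffness of this balanced network. It is supported on the labels $0,1,L$, and its entries there do not depend on the value of $L$. Only the offending triple uses both $0$ and $L$, so $H_{0L}=-J_{jl}(u)$.

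Let $H'$ be the restriction of $H$ to the labels $1,\dots,L$. Since the columns of $H$ sum to zero,
\[
\one^\top H'z=-H_{01}z_1-H_{0L}z_L=J_{jl}(u)-H_{01}(b/a)^{L-1}.
\]
Fix $L$ so large that this is negative. Now add the chain, with all its masses $w$ multiplied by $R$. The combined network is balanced, and its principal minor on the labels $1,\dots,L$ is
\[
\det(R\Gamma+H')=R^{L-1}\operatorname{tr}\big((\adj\Gamma)H'\big)+O(R^{L-2})=(aR)^{L-1}\,\one^\top H'z+O(R^{L-2}).
\]
This is negative for large $R$, so Lemma~\ref{lem:network} applies. \qed

\section{Proof of Theorem~\ref{th:small}}\label{app:small}
We verify (HM) one stage at a time, and use Lemma~\ref{lem:winner} for the converse.

The sample update is homogeneous of degree $\gamma$. Fix a stage $k$ and restrict all vectors to the positions $j\ge k$. Write $s=s^k(u)$ and $t_j=u_j/\sum_{l\ge k}u_l$. This stage contributes
\[
\mu_k\big[\gamma(e_k-s)t^\top-\alpha(\diag(s)-ss^\top)\big]
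\]
to $J$. With $\tilde x=\sum_jt_jx_j$, its contribution to $Q_u(x)$ is
\[
\mu_k\Big[\alpha\Var_s(x)+\frac\gamma2(x_k-\tilde x)^2-\frac\gamma2\sum_js_j(x_j-\tilde x)^2\Big].
\]
Let $\bar x=\sum_js_jx_j$. Applying the Cauchy--Schwarz inequality to $\tilde x-\bar x=\sum_j(t_j-s_j)(x_j-\bar x)$ gives
\[
\sum_js_j(x_j-\tilde x)^2=\Var_s(x)+(\tilde x-\bar x)^2\le\Var_s(x)\sum_j\frac{t_j^2}{s_j}.
\]
For $\alpha\le1$, we have $\sum_jt_j^2/s_j=\big(\sum_jt_j^{2-\alpha}\big)\big(\sum_jt_j^\alpha\big)\le n^{1-\alpha}$. So each stage contributes a nonnegative amount when $0\le\gamma\le2\alpha n^{\alpha-1}$.

If $\gamma<0$, then \eqref{eq:winner} holds as $u_1\to0$. For $u\propto(1,\alpha,\dots,\alpha)$ with $(n-1)\alpha<1$, condition \eqref{eq:winner} is exactly \eqref{eq:upper}. The asymptotic statement follows from $n^\alpha\to1$ and $\alpha^\alpha\to1$. \qed

\section{Proof of Theorem~\ref{th:sigmoid}}\label{app:sigmoid}
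Part (a) rests on a difference of scales. A cluster of small mass $b$ raises the centering term by an amount of order $b^\gamma$, while it lowers the other probabilities only by order $b$. For $\gamma<1$ the first effect dominates, and it can be turned into positive feedback.

\textbf{Part (a).} We first check that Lemmas~\ref{lem:lock} and~\ref{lem:bistable} apply to the centered weight, provided that $F_{\D_0}$ and all pushes are computed with the centering function $c_{\D_1}(\pi)$. Lemma~\ref{lem:pl} and Lemma~\ref{lem:degree}(i) use only that the weight is positive, symmetric in the compared responses, and $C^1$ in $\pi$. They therefore hold for any smooth centering function. Identity \eqref{eq:G} holds with both fields on its right side computed using $c_{\D^\eta}$. This function is smooth in $(\eta,\pi)$ and equals $c_{\D_1}$ at $\eta=0$. The rest of both proofs is unchanged.

Let $C_0=\{1,2\}$ and $C_1=\{3,4\}$. For small $\zeta>0$, put
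\[
p(b)=\big((1-b)(1-\zeta^2),\ (1-b)\zeta^2,\ b(1-\zeta),\ b\zeta\big),
\qquad \y^+=(4,1),\qquad \y^-=(2,4).
\]
These two samples have positive and negative push, respectively.

The dataset $\D_1$ has total mass $4$. It puts mass $1/2$ on each tuple $(i,i)$, and total mass $1$ on the two orders of each cluster. Hence, for fixed $b$ and as $\zeta\to0$,
\[
c_{\D_1}(p(b))\to c(b):=c_0\big(b^\gamma+(1-b)^\gamma\big),\qquad c_0=\frac{1+2^{\gamma-1}}4 .
\]
In the same limit, $p_4/p_1\to0$, $p_2/p_4\to0$ and $p_2+p_4\to0$. So for every $\alpha>0$,
\[
\frac{h_+(b)}{h_-(b)}\to R(b):=\frac{\sigma\big((1-b)^\gamma-c(b)\big)}{\sigma\big(-c(b)\big)} .
\]
The function $R$ extends continuously to $b=0$. Since $0<\gamma<1$, as $b\to0$ we have
\[
\log R(b)=\log R(0)+c_0\big(\sigma(c_0)-\sigma(c_0-1)\big)\,b^\gamma+o(b^\gamma),
\]
and the coefficient of $b^\gamma$ is positive. Choose $b_2\in(0,1)$ with $R(b_2)>R(0)$, and then $b_1\in(0,b_2)$ with $R(b_1)<R(b_2)$. For small $\zeta$, the same strict inequality holds for $h_+/h_-$, and Lemma~\ref{lem:bistable} gives a bistable dataset.

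For $\gamma=0.01$, direct evaluation gives $R(0)<1.61$ and $R(0.999)>1.68$. We may thus take $b_2=0.999$ and $b_1<0.001$. The masses that the two stable policies give to $C_1$ then differ by more than $0.99$.

\textbf{Part (b).} Samples $(i,i)$ contribute nothing to $F_\D$. The sufficiency proof under (GS) evaluates $J$ only along a segment in $\Delta$. It is therefore enough to check $J_{12},J_{21}\ge0$ at points $(u,v)$ with $u+v\le1$.

Both factors of $f_1=\mu(u,v)\cdot v^\alpha/(u^\alpha+v^\alpha)$ are nondecreasing in $v$, so $J_{12}\ge0$. With $z=(u+v)^\gamma\le1$,
\[
J_{21}=f_1\cdot\Big[\alpha\,\frac{u^\alpha}{u^\alpha+v^\alpha}-\gamma\,z\,\sigma(c-z)\,\frac u{u+v}\Big].
\]
Since $c\le1$ and $2z\le1+e^{1-z}$, we have $z\,\sigma(c-z)\le1/2$. Since $\alpha\le1$, we have $1+(v/u)^\alpha\le2(1+v/u)$, that is, $u/(u+v)\le2u^\alpha/(u^\alpha+v^\alpha)$. Hence $J_{21}\ge0$ whenever $\gamma\le\alpha$.

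\textbf{Part (c).} In Lemma~\ref{lem:winner}, we have $\gamma_0=\gamma\,z\,\sigma(c-z)$ with $z=2^{-\gamma}\in(0.99,1)$. As $c\ge0$, this gives $\gamma_0>0.01\cdot0.99\cdot\sigma(-1)>0.0026$. For $u=(0.9,0.1)$, the left side of \eqref{eq:winner} exceeds $0.002=2\alpha$, so the lemma applies. \qed

\end{document}
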